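\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{Nonstationarity Makes Learning Conditional Independence Structure Hard at Every Polynomial Sample Size}
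\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove computational lower bounds for learning the conditional independence graph of a $d$-dimensional uncorrelated Gaussian process whose covariance is constant on blocks of $L$ samples. If $L$ exceeds the maximum degree $s$ and the edges have constant strength, then exhaustive conditional variance testing finds the graph from $O(s\log d)$ blocks, using $d^{O(s)}$ tests and no eigenvalue bounds. We show that for short blocks, more data cannot replace this search. If learning with errors is hard, then already for $L=s+1$ no polynomial-time method succeeds at any polynomial sample size. Unconditionally, methods that average local statistics over blocks need $d^{\Omega(s)}$ statistics for $L=s+O(1)$, which is tight, and $d^{\Omega(\log s)}$ for $L=O(s)$. For i.i.d.\ samples, the same problem is solved in polynomial time once the sample size slightly exceeds $d$.
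\end{abstract}

\section{Introduction}

Let $\vx[1],\ldots,\vx[N]\in\R^d$ be independent zero-mean Gaussian vectors whose covariance changes with time. Graphical model selection (GMS) is the task of recovering the conditional independence graph (CIG) of this process. Tran Quang and Jung \cite{TJ} proposed to cut the data into blocks, estimate conditional variances in each block, and average the estimates. For maximum degree $s$, their method searches over all conditioning sets of size at most $s$. Its stated sample size is logarithmic in $d$, with constants that depend on eigenvalue bounds. The sequel \cite{TAJ} analyzes an exhaustive search for block-wise i.i.d.\ data, with block length $L>3s$ and again with eigenvalue bounds. It is natural to ask for shorter blocks, for no eigenvalue bounds, and for a fast method. We show that the first two improvements are available together, and that they exclude the third.

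For i.i.d.\ data, exhaustive search needs no eigenvalue bounds \cite{MVL}, and fast methods without such bounds exist for special classes \cite{KKMM}. The closest lower bound is that of \cite{KKMR}: under a conjecture on low-degree polynomials, polynomial-time methods need about $s^2$ samples. Statistical query bounds for Gaussian graphical models appear in \cite{BBHLS}, and lattice-based hardness for sparse regression in \cite{GVV}. Any such barrier for i.i.d.\ GMS disappears when $N$ slightly exceeds $d$, because one can then invert the sample covariance matrix. Bounds of the form $d^{\Omega(s)}$ are known for discrete models \cite{BGS}. They rest on parity interactions, which a Gaussian density does not have.

\paragraph*{Contributions:}
Our main result is a reduction from a noisy $k$-sum problem to nonstationary GMS, with $k$ of order $s/(L-s)$. It makes GMS as hard as standard learning with errors (LWE) \cite{Regev} at every polynomial sample size, including $N\gg d$. We also prove an unconditional lower bound for methods that, like that of \cite{TJ}, average statistics over blocks. Its exponent is optimal up to a constant factor for $L=s+O(1)$, and it diverges whenever $L=s^{1+o(1)}$. The hard processes are fully observed and have edges of constant strength. To our knowledge, these are the first hardness results for Gaussian GMS that persist when $N$ is an arbitrarily large power of $d$.

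\paragraph*{Outline:}
Section~\ref{sec:model} defines the model. Section~\ref{sec:results} establishes the guarantee for exhaustive search and then states the lower bounds. The Appendix constructs the hard processes and proves these bounds.

\paragraph*{Notation:}
We write $[k]=\{1,\ldots,k\}$ and $\mathbb{T}=\R/\mathbb{Z}$. The $j$th unit vector is $\ve_j$, and $\|\cdot\|$ is the Euclidean or spectral norm. TV stands for total variation distance. The letters $C,c_0$ denote positive absolute constants.

\section{Problem Formulation}\label{sec:model}

We use the block model that motivates the method of \cite{TJ} and is adopted in \cite{TAJ}.

\begin{assumption}\label{a:block}
The $N=BL$ samples are independent and form $B$ consecutive blocks $\mX_1,\ldots,\mX_B\in\R^{d\times L}$. Each sample in block $b$ has law $\cN(\mathbf 0,\mC_b)$, where $\mC_b$ is positive definite.
\end{assumption}

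For convenience, $B$ is a multiple of four. After multiplication by a small scalar, any such process also satisfies the slow variation condition of \cite[Assumption~4]{TJ}.

\subsection{Conditional Independence Graph}

Let $\mK_b=\mC_b^{-1}$. The CIG has node set $[d]$, and $\{i,j\}$ is an edge if $(\mK_b)_{ij}\ne0$ for some $b$. We denote the neighborhood of $i$ by $\cN(i)$. We measure edges by the scale-free form of the average partial correlation of \cite{TJ},
\[
\rho_{ij}=\frac1B\sum_{b=1}^B\rho_{ij}[b],\qquad
\rho_{ij}[b]=\frac{(\mK_b)_{ij}^2}{(\mK_b)_{ii}(\mK_b)_{jj}}.
\]

\begin{assumption}\label{a:graph}
Every node has degree at most $s$, and every edge satisfies $\rho_{ij}\ge\rho$.
\end{assumption}

Let $\cP(d,s,L,\rho)$ be the class of processes satisfying Assumptions~\ref{a:block} and~\ref{a:graph}. Throughout, $L>s$ and $d\ge s+2$. A method \emph{succeeds} on this class if, for each process in it, the output is the CIG with probability at least $2/3$.

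\subsection{Averaging Methods}

An \emph{averaging method} with tolerance $\tau\in(0,1]$ adaptively chooses statistics $\phi:[B]\times\R^{d\times L}\to[-1,1]$. For each one it receives a number within $\tau$ of
\[
\frac1B\sum_{b=1}^B\phi(b,\mX_b).
\]
It has no other access to the data, its computation is unrestricted, and it must succeed however the answers are chosen. This is the statistical query model \cite{Kearns}, with a whole block as one example. The method is \emph{local} if each statistic involves one set of at most $\sqrt d$ process components. Apart from truncation of its statistics, the method of \cite{TJ} is an averaging method with at most $s+1$ components per statistic.

\section{Limits of GMS for Nonstationary Processes}\label{sec:results}

\subsection{Conditional Variance Testing}

We first record, as a benchmark, that taking logarithms in the tests of \cite{TJ} removes the need for long blocks and for eigenvalue bounds.

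\begin{theorem}\label{thm:upper}
Let $M=1+8\log(64/\rho)$. If $B\ge CM^2\rho^{-2}s\log d$, then an averaging method with tolerance $\rho/(10M)$ succeeds on $\cP(d,s,L,\rho)$. It uses at most $d^{2s+1}$ statistics, each involving at most $2s+1$ components and computable in polynomial time.
\end{theorem}

\begin{proof}
Fix a node $i$. For an $s$-subset $\cT$ of $[d]\setminus\{i\}$, let $V_b(\cT)$ be the conditional variance of $x_i$ given $\vx_{\cT}$ in block $b$. Let $R_b(\cT)$ be the residual sum of squares of the corresponding least squares fit, so that $R_b(\cT)/V_b(\cT)\sim\chi^2_{L-s}$. With $[\cdot]_M$ denoting truncation to $[-M,M]$, put
\[
\Gamma(\cT,\cT')=\frac1B\sum_b\Big[\log\frac{R_b(\cT')}{R_b(\cT)}\Big]_M=-\Gamma(\cT',\cT).
\]

Suppose $\cT\supseteq\cN(i)$. The logarithm equals $G_b+W$, where $G_b=\log(V_b(\cT')/V_b(\cT))\ge0$, $W=\log(X'/X)$, and both $X$ and $X'$ have law $\chi^2_{L-s}/(L-s)$. Thus $\E W=0$. Jensen's inequality gives $\E X^{1/4}\le1$ and $\E X^{-1/4}\le\E(\chi_1^2)^{-1/4}<2$. Hence $\E e^{W/8}\le2$ by Cauchy--Schwarz. Since truncation is monotone and $[x]_M\ge x-8e^{(x-M)/8}$,
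\[
\E[G_b+W]_M\ge\min\{G_b,1\}-\rho/4.
\]
If $\cT'$ misses a neighbor $j$, then conditioning on all nodes except $i,j$ shows that $G_b\ge-\log(1-\rho_{ij}[b])\ge\rho_{ij}[b]$. So $\E\Gamma(\cT,\cT')$ is always at least $-\rho/4$, and it is at least $3\rho/4$ if $\cT'\not\supseteq\cN(i)$.

By Hoeffding's inequality, with probability at least $2/3$ all reported values differ from their means by less than $\rho/4$. Accept $\cT$ if the reported $\Gamma(\cT,\cT')$ exceeds $-\rho/2$ for every $\cT'$. The accepted sets are then exactly those containing $\cN(i)$, and their intersection is $\cN(i)$.
\end{proof}

\subsection{A Lower Bound for All Efficient Methods}

In the \emph{noisy sum problem} $\mathrm{NS}(k,D,\gamma)$, one must find a secret $\vv\in[D]^k$. Each sample consists of a fresh uniform table $\bm\theta\in\mathbb{T}^{k\times D}$ and a number $\beta\in\mathbb{T}$ within distance $\gamma$ of $\sum_j\theta_{j,v_j}$. The errors are otherwise arbitrary.

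\begin{theorem}\label{thm:red}
Let
\[
2\le k\le\frac{s}{6(L-s+1)},\qquad 2\le D\le\frac{d}{3sL}.
\]
Suppose a method succeeds on $\cP(d,s,L,1/100)$ with $N$ samples in time $T$. Then $\mathrm{NS}(k,D,N^{-C})$ can be solved, for every secret and with probability at least $1/2$, from $N$ samples in time $T+(dN)^{C}$. It suffices that the method succeeds on the processes in this class whose eigenvalues lie in $[(dN)^{-C},(dN)^{C}]$.
\end{theorem}

We describe the reduction with real numbers. It uses only random draws, elementary functions and linear algebra, so polynomial precision suffices for a method that reads polynomially many bits.

Meet-in-the-middle search solves the noisy sum problem in about $D^{k/2}$ steps. If an exponent of order $k$ is necessary at inverse polynomial noise, then GMS needs time $d^{\Omega(s/(L-s))}$ for fixed $s$ and $L$. To exclude polynomial time, the standard LWE assumption is enough.

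That assumption \cite{Regev} concerns dimension $n_0$ and any prime $q=n_0^{O(1)}$. It says that polynomially many pairs $(\va,\langle\va,\mathbf z\rangle+e)\in\mathbb{Z}_q^{n_0}\times\mathbb{Z}_q$ cannot be distinguished from uniform pairs in polynomial time. Here the vectors $\va$ and the common secret $\mathbf z$ are uniform, and $e$ is discrete Gaussian of width $2\sqrt{n_0}$. By \cite{BLPRS,Mic}, it implies the same statement for a uniform \emph{binary} secret of length $k=O(n_0\log q)$, with the error width multiplied by $O(\sqrt k)$.

\begin{corollary}\label{cor:lwe}
Fix $\lambda\in(0,1]$ and let $L=s+\lfloor s^{1-\lambda}\rfloor$. Under the LWE assumption, no method whose sample size and running time are polynomial in $d$ succeeds on $\cP(d,s,L,1/100)$ for all $d$ and $s$.
\end{corollary}

\begin{proof}
Take an LWE sample with secret $\mathbf z\in\{0,1\}^k$. Draw $\theta_{j,1}\in\mathbb{T}$ and $U_j\in[0,1)$ uniformly, and set
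\[
\theta_{j,2}=\theta_{j,1}+\frac{a_j+U_j}{q},\qquad
\beta=\frac{\langle\va,\mathbf z\rangle+e}{q}+\sum_j\theta_{j,1}.
\]
This is a noisy sum sample with $D=2$, secret $v_j=z_j+1$ and error at most $(|e|+k)/q$. Choose $s=\lceil(12k)^{1/\lambda}\rceil$ and $d=6sL$, so that $N=k^{O(1)}$. For a sufficiently large polynomial $q$, all errors are below $N^{-C}$ with probability $1-o(1)$. Theorem~\ref{thm:red} then recovers $\mathbf z$ with probability at least $1/2-o(1)$. Checking the result against fresh samples distinguishes LWE pairs from uniform pairs.
\end{proof}

\subsection{A Lower Bound for Averaging Methods}

For averaging methods we need no hardness assumption, and we can allow longer blocks. Define
\[
g(s,L)=\max\Big\{\frac{s}{L-s},\ \frac{\log s}{\log(2L/s)}\Big\}.
\]

\begin{theorem}\label{thm:sq}
Let $g(s,L)\ge C$, $d\ge L^C$ and $B\ge C\tau^{-2}s\log d$. Consider an averaging method with tolerance $\tau$ that succeeds on $\cP(d,s,L,1/100)$. It must use at least $d^{c_0g(s,L)}$ statistics in either of the following cases:
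\begin{itemize}
\item[(a)] the method is local, and $\tau>0$ is arbitrary;
\item[(b)] the statistics are arbitrary, and $d\ge(L/\tau)^{CL/s}$.
\end{itemize}
\end{theorem}

There is no upper limit on $B$. For $L=s+O(1)$ and a small constant tolerance, Theorems~\ref{thm:upper} and~\ref{thm:sq} show that the optimal number of statistics is $d^{\Theta(s)}$. For $L=O(s)$, part (b) gives $d^{\Omega(\log s)}$, even when the tolerance is a small negative power of $d$.

Both lower bounds exploit the fact that an edge only has to be strong \emph{on average}. One node $y$ has $s-1$ hidden neighbors. In each block, most of them are strongly coupled to $y$. The others contribute a mask, which conceals this coupling unless many of the neighbors are guessed at once. The neighbors take turns in the two roles, so every edge is strong on average.

The hard processes are ill-conditioned. We claim no hardness for bounded eigenvalue ratios, or for the long blocks used in the sample size theorem of \cite{TJ}. We also do not know whether the exponent $g(s,L)$ is optimal beyond $L=s+O(1)$.

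\appendix
\section*{Appendix: Proofs of Theorems~\ref{thm:red} and~\ref{thm:sq}}

Put $r=L-s+1$. We write $X\lesssim Y$ if $X\le L^{O(1)}Y$ with an absolute exponent. The parameter $\epsilon$ is at most a sufficiently large negative power of $L$, and
\[
\nu=\epsilon^{9},\quad \eta=\epsilon^{11},\quad \sigma=\eta\nu=\epsilon^{20},\quad
\omega=\epsilon^{22}/d,\quad Q=\lceil\epsilon^{-21}\rceil.
\]
We repeatedly use noise flooding. Shifting $\cN(\mathbf 0,\sigma^2\mI)$ by $\mathbf h$ changes it by at most $\|\mathbf h\|/\sigma$ in TV. Shifting the uniform law on $[-\eta,\eta]$ by $h$ changes it by at most $|h|/\eta$.

\section{Masks}

A mask represents a vector of dimension $m+r$ as a combination of only $m$ random vectors. Formally, a \emph{mask} of size $m$ has $m$ slots, divided among parties. Each party has an alphabet with a uniform distribution. A symbol from this alphabet determines, for each slot $\ell$ of the party, a vector $\va_\ell\in\R^{m+r}$ with $\|\va_\ell\|\lesssim1$. For every $\vu\in\R^{m+r}$, the mask specifies a joint law $\mu_{\vu}$ of the symbols.

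We require that whenever $\|\vu\|\le1/\epsilon$, except with $\mu_{\vu}$-probability $\lesssim\epsilon$, there are real weights satisfying
\begin{equation}\label{eq:mask}
\|\vw\|\lesssim1/\epsilon,\qquad
\Big\|\sum_{\ell}w_\ell\va_\ell-\eta\vu\Big\|\lesssim\epsilon^{21}.
\end{equation}
The mask has \emph{order} $t$ if, under every $\mu_{\vu}$, any $t$ symbols are independent and uniform.

We identify $\mathbb{C}$ with $\R^2$. A party with two slots carrying $\va$ and $\ii\va$ can apply a complex weight to $\va$.

\begin{lemma}[Chain masks]\label{lem:chain}
For $k\ge2$ there is a mask of size $r(2k-1)$ and order $k-1$ with alphabets of size $Q$. There is also a continuous mask of the same size, given by \eqref{eq:cont} below.
\end{lemma}

\begin{proof}
Use $r$ independent chains, each in its own copy of $\mathbb{C}^k$. A chain has $k$ parties. Party $j$ has a symbol $\theta_j\in\mathbb{T}$, and with $\psi_j=e^{2\pi\ii\theta_j}$ its vector is
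\[
\va_1=\psi_1\ve_1,\qquad
\va_j=\psi_j\ve_j-\ve_{j-1}\ \ (1<j<k),\qquad
\va_k=\eta\psi_k\ve_k-\ve_{k-1}.
\]
Party $1$ has one slot and the others have two. So a chain has $2k-1$ slots and real dimension $2k$.

Let $\vu\in\mathbb{C}^k$ be the part of the target belonging to the chain. Suppose that $\sum_j\theta_j$ is within $\eta$ of $\arg(u_k)/2\pi$. Set $w_1=|u_k|$ and $w_{j+1}=\psi_jw_j-\eta u_j$. For $j<k$, coordinate $j$ of $\sum_iw_i\va_i$ is exactly $\eta u_j$. The last coordinate is $\eta\psi_kw_k$, and
\[
|\psi_kw_k-u_k|\le2\pi\eta|u_k|+\eta\sum_{j<k}|u_j|\lesssim\eta/\epsilon.
\]
Since $\eta^2/\epsilon=\epsilon^{21}$, this gives \eqref{eq:mask}.

For the finite mask, take the $\theta_j$ to be uniform multiples of $1/Q$, conditioned on their sum being the multiple nearest to $\arg(u_k)/2\pi$. Any $k-1$ of them are independent and uniform. For the continuous mask, draw $U$ uniformly from $[-\eta,\eta]$ and take the $\theta_j$ uniform subject to
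\begin{equation}\label{eq:cont}
\sum_j\theta_j=\frac{\arg u_k}{2\pi}-U.
\end{equation}
In both cases the sum is within $\eta$ of $\arg(u_k)/2\pi$.
\end{proof}

\begin{lemma}[Triangle masks]\label{lem:tri}
Let $5\le h\le(s-1)/2$ and $\Delta=\lceil6L/h\rceil$. There is a mask of size $2h$, with alphabets of size at most $Q^\Delta$, of order
\[
t=\Big\lfloor\frac{\log(h/5)}{\log(2\Delta+1)}\Big\rfloor.
\]
\end{lemma}

\begin{proof}
\emph{A hypergraph.} We choose a list of $\lceil(2h+r)/2\rceil\le L$ triples in $[h]$ with degrees at most $\Delta$, such that no cycle of the incidence graph contains $t$ or fewer vertices of $[h]$. This is the usual greedy construction for large girth. While fewer than $L$ triples have been chosen, fewer than $h/2$ vertices have degree $\Delta$. Two balls of radius $t$ in the hypergraph contain at most $2(2\Delta+1)^t<h/2$ vertices. So there are three vertices of degree below $\Delta$ at mutual distances greater than $t$. Add them as the next triple.

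Each vertex is a party with two slots, and each triple $f$ is one complex coordinate. If $r$ is odd, pad $\vu$ with a zero and discard that real coordinate at the end.

\emph{One coordinate.} Let $\chi=\eta u_f$. If $|\chi|\le\epsilon^{10}$, draw a uniform angle $\varphi$ and put
\[
\psi_1=e^{\ii\varphi},\qquad
\psi_{2},\psi_3=\exp\Big(\ii\arg(\chi-\psi_1)\pm\ii\arccos\frac{|\chi-\psi_1|}{2}\Big).
\]
These three unit numbers sum to $\chi$. Each argument equals $\varphi$ plus a periodic function of $\varphi$ with derivative $O(|\chi|)$. Each number is therefore within $O(|\chi|)$ of uniform in TV. Replace each one, by a maximal coupling, with an exactly uniform number, and round it to the nearest $Q$th root of unity.

We obtain numbers $(\psi_{j,f})_{j\in f}$, each uniform on the $Q$th roots of unity. Their sum is $\chi+O(1/Q)$ except with probability $O(|\chi|)$. If $|\chi|>\epsilon^{10}$, take three independent uniform roots instead. Do all this independently for each $f$.

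\emph{The symbols.} Draw independent uniform $Q$th roots of unity $w_1,\ldots,w_h$. The symbol of party $j$ is $(\psi_{j,f}/w_j)_{f\ni j}$. Its vector $\va_j$ has these entries and is zero elsewhere. The weights $w_j$ satisfy \eqref{eq:mask}.

Let $J$ be a nonempty set of at most $t$ parties. Some $j\in J$ lies in at most one triple that meets $J\setminus\{j\}$. Otherwise $J$ and its shared triples would span a subgraph of the incidence graph with minimum degree two, and hence a forbidden cycle. Condition on all $w_i$ with $i\ne j$, and on the numbers attached to all triples meeting $J\setminus\{j\}$. This fixes the symbols of $J\setminus\{j\}$ and at most one $\psi_{j,f}$. The other $\psi_{j,f}$ and $w_j$ remain independent and uniform, so the symbol of $j$ is uniform. Induction on $|J|$ shows that the mask has order $t$.
\end{proof}

\section{The Hard Processes}

Fix a mask of size $m\le(s-1)/3$, with $s\ge4$, and an integer $2\le D\le d/(3sL)$. Take $s-1$ slots and place three disjoint copies of the mask among them. Each leftover slot is a party of its own. Every party $j$ has a secret index $v_j\in[D]$. We write $v(\ell)$ for the index of the party that owns slot $\ell$.

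The \emph{candidates} are the pairs $\alpha=(\ell,c)$ with $c\in[D]$, listed in a fixed order. The \emph{true} candidates are the pairs $(\ell,v(\ell))$. Each candidate has nodes $x_\alpha$ and $z_{\alpha,i},p_{\alpha,i}$ for $i\in[L]$. There is one further node $y$. Independent standard normal components bring the dimension up to $d$.

A block with $b\not\equiv0\pmod4$ is \emph{active}. Each of its samples follows the equations
\begin{align}
z_{\alpha,i}&=z_{\alpha^-,i}+\omega\zeta_{\alpha,i},\qquad
p_{\alpha,i}=p_{\alpha,i-1}+a_{\alpha,i}z_{\alpha,i}+\omega\zeta'_{\alpha,i},\qquad
x_\alpha=p_{\alpha,L}+\sigma_\alpha\xi_\alpha,\label{eq:circuit}\\
y&=\sum_\ell w_\ell\,x_{(\ell,v(\ell))}+\sigma\xi_0.\label{eq:y}
\end{align}
Here $\alpha^-$ is the predecessor of $\alpha$ and $p_{\alpha,0}=0$. For the first candidate we set $z_{\alpha,i}=z_i$ instead. The \emph{innovations} $z_i,\zeta,\zeta',\xi$ are independent standard normals. Thus \eqref{eq:circuit} is a bounded-degree circuit that computes $x_\alpha\approx\langle\va_\alpha,\mathbf z\rangle$.

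The coefficients are drawn afresh for each active block, independently of the innovations. First draw $\vu\sim\cN(\mathbf 0,\mI_L)$, and let $\vu'$ be its first $m+r$ entries.
\begin{itemize}
\item Copy number $b\bmod4$ of the mask is in use. Each of its parties $j$ receives one symbol for every $c\in[D]$. The symbols with $c=v_j$ have joint law $\mu_{\vu'}$, and all others are independent and uniform. The symbols determine the vectors $\va_\alpha$, padded with zeros to length $L$. For these slots $\sigma_\alpha=\omega$. The weights are chosen to satisfy \eqref{eq:mask} for $\vu'$ if possible, and are zero otherwise.
\item The other $s-1-m=L-m-r$ slots are \emph{signal slots}. Within this block, number them $\ell=m+r+1,\ldots,L$. Their candidates have $\va_{(\ell,c)}=\ve_\ell$ and $\sigma_{(\ell,c)}=\sigma$. The weight $w_\ell$ is $1+\eta u_\ell$, truncated to $[1/2,2]$.
\end{itemize}

Let $\cH$ be the graph joining any two nodes that occur together in an equation of \eqref{eq:circuit}. It has maximum degree at most four, and each $x_\alpha$ has degree one. Blocks with $b\equiv0\pmod4$ have precision matrix $\mI+\mathbf A/5$, where $\mathbf A$ is the adjacency matrix of $\cH$.

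\begin{lemma}\label{lem:valid}
For every choice of the secret and every draw of the coefficients, the process belongs to $\cP(d,s,L,1/100)$. Its CIG is the union of $\cH$ and the clique on $y$ and the nodes $x_\alpha$ of the true candidates. All its eigenvalues lie in $[(\epsilon/d)^C,(d/\epsilon)^C]$.
\end{lemma}

\begin{proof}
The precision matrix of an active block is a sum of rank-one terms, one per equation, each supported on the nodes of that equation. So no other edges occur. The node $x_\alpha$ of a true candidate has degree $(s-1)+1=s$, and no degree is larger.

An edge of $\cH$ has $\rho_{ij}[b]=1/25$ in a quarter of the blocks. Any two slots meet at most two copies of the mask, so both are signal slots in at least a quarter of the blocks. In such a block, the entries of $\sigma^2\mK_b$ for $y$ and the true candidates of signal slots $\ell\ne\ell'$ are
\[
(y,y):\ 1,\qquad(y,\ell):\ -w_\ell,\qquad(\ell,\ell):\ 1+w_\ell^2,\qquad(\ell,\ell'):\ w_\ell w_{\ell'}.
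\]
Since $w_\ell^2/(1+w_\ell^2)\ge1/5$, the corresponding squared partial correlations are at least $1/25$. Every edge thus has $\rho_{ij}\ge1/100$.

Finally, in an active block $\mC_b=(\mI-\mathbf W)^{-1}\bm\Lambda(\mI-\mathbf W)^{-T}$. Here $\mathbf W$ holds the coefficients, and $\bm\Lambda$ is diagonal with entries in $[\omega^2,1]$. Two nodes are joined by at most $s$ directed paths, and each path has at most two coefficients different from $1$. So $\mI-\mathbf W$ and its inverse have entries $\lesssim1/\epsilon$, which gives the eigenvalue bounds. In the other blocks, $\mK_b$ has spectrum in $[1/5,9/5]$.
\end{proof}

We next move all dependence on the secret into the symbols. In an active block, let $\mZ\in\R^{L\times L}$ have the $L$ samples of $\mathbf z$ as its rows. Let $\vx_\alpha,\vy,\bm\xi_\alpha,\bm\xi_0\in\R^L$ collect the samples of the corresponding scalars. Put
\[
\ve=\sum_{\ell\text{ signal}}\ve_\ell,\qquad
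\bm\Xi=\sum_{\ell\text{ signal}}\bm\xi_{(\ell,v(\ell))},\qquad
\bm\delta=\nu\mZ^{-1}\bm\Xi.
\]
Each row of $\mZ^{-1}$ has norm equal to the reciprocal of the distance from one column of $\mZ$ to the span of the others. This distance is distributed as $|\cN(0,1)|$. Hence $\|\mZ^{-1}\|\le1/\epsilon$ and $\|\bm\Xi\|\le1/\epsilon$ except with probability $\lesssim\epsilon$, so
\begin{equation}\label{eq:delta}
\Prob\{\|\bm\delta\|>\epsilon^7\}\lesssim\epsilon.
\end{equation}

A \emph{reversed block} is generated as follows. Draw the innovations and an independent $\hat\vu\sim\cN(\mathbf 0,\mI_L)$. Draw the symbols as before, using $\vu=\hat\vu-\bm\delta$. Generate the circuit nodes by \eqref{eq:circuit}, and set
\begin{equation}\label{eq:rev}
\vy=\mZ(\ve+\eta\hat\vu)+\sigma\bm\xi_0.
\end{equation}

\begin{lemma}\label{lem:rev}
For every secret, the law of an active block, averaged over its coefficients, is within TV distance $\lesssim\epsilon$ of the law of a reversed block.
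\end{lemma}

\begin{proof}
Start from an active block and let $\vy^\circ=\mZ(\ve+\eta\vu)+\sigma\bm\Xi+\sigma\bm\xi_0$. Condition on coefficients for which $\|\vu\|\le1/\epsilon$ and \eqref{eq:mask} holds. This excludes probability $\lesssim\epsilon$, and the signal weights are then not truncated.

By \eqref{eq:circuit}, $\vx_\alpha=\mZ\va_\alpha+\sigma\bm\xi_\alpha1\{\alpha\text{ in a signal slot}\}+\mathbf r_\alpha$, where $\E\|\mathbf r_\alpha\|\lesssim\omega\sqrt d$. Indexing the true candidates by their slots, we get
\[
\vy-\vy^\circ=\mZ\Big(\sum_{\ell\text{ mask}}w_\ell\va_\ell-\eta(\vu',\mathbf 0)\Big)
+\sigma\eta\sum_{\ell\text{ signal}}u_\ell\bm\xi_\ell+\sum_\ell w_\ell\mathbf r_\ell.
\]
Each of the three terms has expected norm $\lesssim\epsilon^{21}=\epsilon\sigma$. Neither this difference nor any node other than $y$ involves $\bm\xi_0$. By flooding with $\sigma\bm\xi_0$, replacing $\vy$ by $\vy^\circ$ costs $\lesssim\epsilon$ in TV.

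Now put $\hat\vu=\vu+\bm\delta$. Then $\vy^\circ$ equals the right side of \eqref{eq:rev}. Given the innovations, $\hat\vu\sim\cN(\bm\delta,\mI)$. Given $\hat\vu$ as well, the symbols have the same law as in a reversed block. It remains to replace $\cN(\bm\delta,\mI)$ by $\cN(\mathbf 0,\mI)$, which costs $\lesssim\epsilon$ by \eqref{eq:delta}.
\end{proof}

\section{Proof of Theorem~\ref{thm:red}}

Use the continuous chain mask. It fits, since $3r(2k-1)\le s-1$. Let $\vv\in[D]^k$ be the unknown secret of the noisy sum problem. Assign the slots of the $j$th party of every chain to coordinate $j$ of $\vv$, and the leftover slots to coordinate $1$. Let $\gamma\le\epsilon^{12}$. We simulate the process without knowing $\vv$. Blocks with $b\equiv0\pmod4$ do not depend on $\vv$ and are sampled directly.

First add independent uniform noise from $[-\eta,\eta]$ to each $\beta$. At a TV cost of at most $\gamma/\eta\le\epsilon$ per sample, we may then assume that
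\[
\beta=\sum_j\theta_{j,v_j}+U,
\]
where $U$ is uniform on $[-\eta,\eta]$ and independent of the table and of all other samples. Given $(\beta,U)$, the table is uniform subject to this equation.

To simulate an active block, draw the innovations and $\hat\vu$. For every $j\in[k]$ and $c\in[D]$, compute
\[
\bm\delta^{j,c}=\nu\mZ^{-1}\sum_{\ell}\bm\xi_{(\ell,c)},
\]
where $\ell$ ranges over the signal slots assigned to coordinate $j$. Then $\bm\delta=\sum_j\bm\delta^{j,v_j}$.

For each of the $r$ chains in use, take a fresh sample $(\bm\theta,\beta)$. Let the subscript $*$ denote the last complex coordinate of that chain. Define its symbols by
\[
\theta'_{j,c}=\theta_{j,c}-\frac1{2\pi}\operatorname{Im}\frac{\delta^{j,c}_*}{\hat u_*}
+1\{j=1\}\Big(\frac{\arg\hat u_*}{2\pi}-\beta\Big).
\]
Shifting the public part of a sample in this way is the device used for key-dependent messages in \cite{ACPS}. Output the block given by \eqref{eq:circuit} and \eqref{eq:rev}. None of these steps uses $\vv$.

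Given the innovations and $\hat\vu,\beta,U$, the table $\bm\theta'$ is a fixed translate of $\bm\theta$. It is therefore uniform subject to
\[
\sum_j\theta'_{j,v_j}=\frac1{2\pi}\Big[\arg\hat u_*-\operatorname{Im}\frac{\delta_*}{\hat u_*}\Big]-U.
\]
By \eqref{eq:cont}, a reversed block has the same description with the bracket replaced by
\[
\arg(\hat u_*-\delta_*)=\arg\hat u_*+\operatorname{Im}\log(1-\delta_*/\hat u_*).
\]
Except with probability $\lesssim\epsilon$, we have $\|\bm\delta\|\le\epsilon^7$ and $|\hat u_*|\ge\epsilon$ for all chains. The two brackets then differ by at most $|\delta_*/\hat u_*|^2\le\epsilon^{12}$. Flooding with $U$ bounds the resulting TV distance by $\epsilon$ per chain.

Together with Lemma~\ref{lem:rev}, this shows that the simulated data are within TV distance $\lesssim B\epsilon$ of a mixture of the processes in Lemma~\ref{lem:valid}, all with the same CIG. Take $\epsilon$ to be a sufficiently large fixed negative power of $N$, so that this distance is at most $1/6$. The GMS method then returns that CIG with probability at least $2/3-1/6=1/2$, and the neighbors of $y$ reveal $\vv$. The simulation uses at most $rB\le N$ samples and time $(dN)^{O(1)}$. The eigenvalue claim follows from Lemma~\ref{lem:valid}. \qed

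\section{Proof of Theorem~\ref{thm:sq}}

Consider the finite chain mask with $k=\lfloor s/(6r)\rfloor$ and the triangle mask with $h=\lfloor(s-1)/6\rfloor$. Since $g(s,L)\ge C$, at least one of them is defined and has order $t=\Omega(g(s,L))$. We use that mask. Its alphabets have size at most $A=Q^{O(L/s)}$.

Choose $\epsilon=\tau/L^{O(1)}$ so that the distance in Lemma~\ref{lem:rev} is at most $\tau/8$. Let $D=\lfloor d/(3sL)\rfloor\ge d^{3/4}$, and draw the secret indices of all parties independently and uniformly. In case (b), the hypothesis also gives $sA\le d^{1/4}$ and $\tau\ge d^{-1/4}$.

Define the \emph{null law} by replacing each active block with a reversed block in which all symbols are independent and uniform. It does not depend on $\vv$. For a statistic $\phi$, let $m_0(\phi)$ be the expected block average under the null law. Let $m_{\vv}(\phi)$ be the expected block average when the active blocks are replaced by reversed blocks with secret $\vv$. We claim that
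\begin{equation}\label{eq:claim}
\Prob_{\vv}\{|m_{\vv}(\phi)-m_0(\phi)|>\tau/4\}\le6d^{-t/4}.
\end{equation}

\emph{Case (a).} Each component of a reversed block is a function of the innovations, of $\hat\vu$, and of at most one symbol. So $\phi$ involves symbols at no more than $\sqrt d$ positions $(j,c)$. If at most $t$ of these have $c=v_j$, then the symbols involved are independent and uniform given the innovations and $\hat\vu$. In that event $m_{\vv}(\phi)=m_0(\phi)$. The opposite event has probability at most $(\sqrt d/D)^{t+1}\le d^{-t/4}$.

\emph{Case (b).} We use the pairwise correlation argument of \cite{FGRVX}. Fix an active block, and work on the space of innovations, $\hat\vu$ and symbols. The data are a function on this space that does not involve $\vv$. Let $f_{\vv}$ be the density of the reversed law with respect to the null law. Given the innovations and $\hat\vu$, it is the density of some $\mu_{\vu'}$, evaluated at the symbols selected by $\vv$.

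For two secrets $\vv,\tilde\vv$, let $J$ be the set of parties in use on which they agree. Integrating out all other symbols from $f_{\vv}f_{\tilde\vv}$ leaves the product of two marginal densities on $J$. Both equal $1$ if $|J|\le t$. In general, each has mean $1$ and is at most $A^{|J|}$. Writing $\E_0$ for expectation under the null law, we obtain
\[
\E_{\vv,\tilde\vv}\big|\E_0(f_{\vv}-1)(f_{\tilde\vv}-1)\big|
\le\sum_{j>t}\Big(\frac{sA}{D}\Big)^j\le2d^{-(t+1)/2}.
\]
Let $\chi_{\vv}$ be the sign of $\E_0[\phi\,(f_{\vv}-1)]$. Since $|\phi|\le1$, Cauchy--Schwarz gives
\[
\E_{\vv}\big|\E_0[\phi\,(f_{\vv}-1)]\big|
=\E_0\big[\phi\;\E_{\vv}\chi_{\vv}(f_{\vv}-1)\big]\le\sqrt2\,d^{-(t+1)/4}.
\]
Averaging over blocks and applying Markov's inequality proves \eqref{eq:claim}.

Now suppose the method uses at most $d^{t/4}/100$ statistics. Answer each with $m_0(\phi)$ whenever this is within the tolerance, and with the exact average otherwise. Fix the random choices of the method, and consider the statistics it selects when every answer is $m_0(\phi)$. This list and the resulting output depend on neither $\vv$ nor the data.

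By \eqref{eq:claim}, except with probability $0.06$, every statistic on the list satisfies $|m_{\vv}(\phi)-m_0(\phi)|\le\tau/4$. By Lemma~\ref{lem:rev}, its expected block average under the actual mixture is within $\tau/4$ of $m_{\vv}(\phi)$. Given $\vv$, the blocks of this mixture are independent. Since $t\le s$ and $B\ge C\tau^{-2}s\log d$, Hoeffding's inequality shows that all empirical averages on the list are within $\tau/2$ of their means, except with probability $0.1$.

Outside these two events, every answer is $m_0(\phi)$. The corresponding output identifies $\vv$ with probability at most $1/D$. So the success probability under the mixture is at most $0.16+1/D<2/3$, and by Lemma~\ref{lem:valid} the method fails on some process in the class. Finally, $d^{t/4}/100\ge d^{c_0g(s,L)}$ for a suitable $c_0>0$. \qed

\end{document}
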